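\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ep}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof of the RATQ Bounds for\\ Fixed-Length Gradient Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayekar and Tyagi introduced RATQ, an unbiased fixed-length quantizer for the
Euclidean ball. They bounded its mean square error and deduced nearly optimal
convergence rates for stochastic optimization at both high and low precision.
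We give a short proof of all these guarantees, with fewer bits, a smaller
constant, and no iterated logarithms. We use the dithered quantizer of Feng et
al., whose known error bound is asymptotic in the number of levels. An
alternating sum bounds its variance for every input and every number of levels,
and one Gaussian integral finishes the proof. Two bits per coordinate suffice
for the convergence rate that RATQ attains with more than four.

The same integral also yields the original theorem for RATQ itself, with the
constant $9+3\ln s$ lowered to $7+3\ln s$.
\end{abstract}

\section{Introduction}
When stochastic gradient descent is run over a network, each gradient estimate
has to fit into a message of $r$ bits. If the decoded gradient is unbiased, the
convergence rate is governed by its second moment. The task is therefore to
describe any point of the Euclidean ball in $\R^d$ by $r$ bits, without bias and
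with a small second moment.

The main result of Mayekar and Tyagi~\cite{MT19} solves this problem up to
iterated logarithms of $d$, at the computational cost of one Hadamard transform.
It consists of an error bound for their Rotated Adaptive Tetra-iterated
Quantizer (RATQ), a convergence rate at high precision, and a convergence rate
at low precision. We recall the three parts in Theorem~\ref{t:MT}. Our goal is a
simple proof of all three, constants included.

\subsection{Prior work}
RATQ builds on the quantizers of~\cite{QSGD,Suresh} and on the randomized
Hadamard transform of~\cite{AC}. Its iterated logarithms have since been removed
in several ways.

At high precision, the shortest argument we know is for the quantizer
SimQ$^+$ of~\cite{MT20}, which uses $d\log(4e)\approx3.44d$ bits. It recovers
one of the three parts. As noted in~\cite[Remark 8 and Section 5]{MT20}, it
matches RATQ neither at low precision nor in the decay of the error as bits are
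added. Rounding to a grid and counting grid points (cf.~\cite{AK}) gives this
decay up to a constant factor, but again misses the low-precision rate.
Quantizers based on Kashin's representation~\cite{LV,SSR,CKO,SPG} are orderwise
optimal. They rest, however, on the existence of frames satisfying an
uncertainty principle, which is a substantial result in its own right.
QUIC-FL~\cite{QUIC} is unbiased with one Hadamard transform, and its error is
bounded interval by interval using a tail comparison for Rademacher sums.

The closest work is that of Feng, Indyk, Kapralov, Krachun, and
Prokhorov~\cite{Feng}. They quantize each rotated coordinate using randomly
shifted quantiles of a Gaussian of variance $3$. With $k$ levels, their
quantizer is unbiased and has mean square error $(\pi\sqrt3/2+o(1))/k^2$ as
$k\to\infty$. The proof linearizes the quantizer on a central interval that
grows with $k$ and treats the tails separately; see
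also~\cite[Sections 2.2 and 4]{LMW}. Such an asymptotic bound does not yield the
constants of~\cite{MT19} at a given $k$.

\emph{The scalar quantizer we use is theirs}, with the decoder written as an
explicit sum and normalized to send $0$ to $0$. In this form it is a
Horvitz--Thompson estimator~\cite{HT} under systematic sampling. Estimators of
this kind with a single threshold are studied in~\cite{JGC}.

\subsection{Our contributions}
Our main contribution is Lemma~\ref{l:scalar}, an explicit variance bound for
this scalar quantizer that holds on the whole line and for every $k\ge2$. It
leads to Theorem~\ref{t:main}, a single inequality that implies all three parts
of Theorem~\ref{t:MT}. The complete proof is Section~\ref{s:proofmain}. Our
constant is three times the asymptotic constant of~\cite{Feng}, and is smaller
than that of~\cite{MT19} for every choice of parameters.

We add two complements, neither of which is needed for Theorem~\ref{t:main}.
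Theorem~\ref{t:ratq} proves the result of~\cite{MT19} for RATQ itself, with no
change to the quantizer. Appendix~\ref{a:sine} shows that if only the two
convergence rates are wanted, a Riesz product gives a still shorter proof. The
lower bounds of~\cite{MT19} and its gain quantizer for mean square bounded
oracles are separate results, which we neither use nor reprove.

\subsection{Remarks on techniques}
RATQ divides the rotated vector into blocks and selects a dynamic range for each
block from a tower of exponentials. Its analysis in~\cite{MT19} splits the error
according to the range selected. It bounds the probability of each range by a
tail bound and a union bound, and then estimates two series numerically. The
block length is tuned against the cost of naming the range, and a random
sampling layer is added for low precision.

The proof of Theorem~\ref{t:main} has none of these steps, nor the central and
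tail regions of~\cite{Feng}. Any two shifts of the thresholds interlace. The two
resulting reconstructions of a number $z$ therefore differ by an alternating
sum, which is at most its largest term. This bounds the variance by a multiple
of $e^{z^2/3}$, whose mean after rotation is at most $\sqrt3$. For low precision
we send only the first few rotated coordinates, since each one already gives an
unbiased estimate of the whole vector.

\subsection{Organization}
Section~\ref{s:setup} fixes notation and states the theorem of~\cite{MT19}. Our
results are in Section~\ref{s:results} and their proofs in
Section~\ref{s:proofs}. Section~\ref{s:appl} treats distributed mean estimation
and Gaussian rate-distortion.

\section{The setup and preliminaries}\label{s:setup}
\subsection{Problem setup}
We work in the model of~\cite{MT19}. A convex function $f$ is to be minimized
over a compact convex set $\X\subset\R^d$ of Euclidean diameter at most $D$. On
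a query $x$, an \emph{almost surely bounded oracle} returns $\hat g(x)$ with
$\E[\hat g(x)\mid x]\in\partial f(x)$ and $\norm{\hat g(x)}\le B$ almost surely.
As in~\cite{MT19}, $d$ is a power of $2$ and $\log$ has base $2$.

An \emph{$r$-bit quantizer} $Q$ is an encoder $\R^d\to\{0,1\}^r$ followed by a
decoder $\{0,1\}^r\to\R^d$. The two maps may share randomness, which is
independent of the input and fresh at each use. We call $Q$ \emph{unbiased} if
$\E Q(y)=y$ whenever $\norm y\le B$, and we set
\[
\alpha_0(Q)^2=\sup_{\norm y\le B}\E\norm{Q(y)}^2 .
\]
Random inputs in the ball are covered by conditioning on the input. In
particular, an unbiased quantizer has $\beta_0(Q)=0$ in the notation
of~\cite{MT19}.

The optimization protocol is projected stochastic gradient descent (PSGD).
Starting from $x_1\in\X$, it sets
$x_{t+1}=\Gamma_\X\big(x_t-\eta Q(\hat g(x_t))\big)$, where $\Gamma_\X$ is the
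Euclidean projection and $\eta=D/(\alpha_0(Q)\sqrt T)$. It outputs
$\bar x=\frac1T\sum_{t=1}^Tx_t$. We write $\ep(Q,T)$ for the supremum of
$\E f(\bar x)-\min_\X f$ over all such functions and oracles.

\subsection{A benchmark from prior results}
Let $e^{*0}=1$, $e^{*j}=\exp(e^{*(j-1)})$, and
$\ln^*b=\min\{j\ge1:e^{*j}\ge b\}$. Put
\[
\Delta_2=\ceil{\log(1+\ln^*(d/3))}\ge1,\qquad
\Delta_1=\big\lceil\log\big(2+\sqrt{9+3\ln\Delta_2}\big)\big\rceil\ge3 .
\]
The following is the result to be proved.

\begin{thm}[{\cite[Theorem 3.3, Corollaries 3.4 and 3.8]{MT19}}]\label{t:MT}
\leavevmode
\begin{enumerate}
\item[(i)] For all integers $s\ge1$ and $k\ge2$, there is an unbiased quantizer
$Q$ with at most $d\ceil{\log(k+1)}+\ceil{d/s}\Delta_2$ bits and
\[
\alpha_0(Q)^2\le B^2\Big(1+\frac{9+3\ln s}{(k-1)^2}\Big).
\]
\item[(ii)] There is a quantizer $Q$ with at most $d(1+\Delta_1)+\Delta_2$ bits
and $\ep(Q,T)\le\sqrt2DB/\sqrt T$.
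\item[(iii)] For every $r\ge3+\Delta_2$, there is an $r$-bit quantizer $Q$ with
\[
\ep(Q,T)\le\frac{\sqrt2DB}{\sqrt T}
\sqrt{\frac d{\min\{d,\floor{r/(3+\Delta_2)}\}}}.
\]
\end{enumerate}
\end{thm}
\noindent In~\cite{MT19} the quantizer is RATQ, combined in (iii) with random
sampling of coordinates.

\subsection{From quantizer performance to convergence rates}
The only fact about optimization that we need is the textbook bound for PSGD
(cf.~\cite{Bubeck}).
\begin{thm}\label{t:psgd}
Every unbiased quantizer $Q$ satisfies $\ep(Q,T)\le D\alpha_0(Q)/\sqrt T$.
\end{thm}
\noindent Appendix~\ref{a:psgd} recalls the proof.

\section{Main results for almost surely bounded oracles}\label{s:results}
\subsection{The quantizer for the $\ell_2$ ball}
The quantizer $Q_{k,m}$ has two parameters: the number of levels $k\ge2$ and the
number $m\in\{1,\dots,d\}$ of coordinates sent.

\paragraph{Rotation.}
Let $H$ be the $d\times d$ Walsh--Hadamard matrix, with entries $\pm1$, and let
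$\varepsilon$ be a shared uniform element of $\{-1,1\}^d$. Denote the rows of
$H\,\mathrm{diag}(\varepsilon)$ by $v_1,\dots,v_d$. We use only that
\begin{equation}\label{e:rows}
\text{each $v_i$ is uniform on $\{-1,1\}^d$, and the $v_i$ are orthogonal.}
\end{equation}
The normalized rotated coordinates of the input $y$ are $Z_i=\ip{v_i}{y}/B$.

\paragraph{The scalar quantizer.}
Let $p(t)=e^{-t^2/6}/\sqrt{6\pi}$ be the Gaussian density of variance $3$, and
let $F$ be its distribution function. Let $U$ be a shared uniform variable on
$(0,1)$, independent of $\varepsilon$. Define thresholds
$\tau_1<\dots<\tau_{k-1}$ and a weight function $w$ by
\[
\tau_j=F^{-1}\Big(\frac{j-U}{k-1}\Big),\qquad w(t)=\frac1{(k-1)\,p(t)} .
\]
A real number $z$ is reconstructed as
\begin{equation}\label{e:q}
q(z)=\sum_{j:\,\tau_j\le z}w(\tau_j)-\sum_{j:\,\tau_j\le0}w(\tau_j).
\end{equation}
Given $U$, this depends on $z$ only through the number of thresholds that are at
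most $z$, an integer in $\{0,\dots,k-1\}$.

\paragraph{Encoder and decoder.}
For $i=1,\dots,m$, the encoder sends the number of thresholds that are at most
$Z_i$. The decoder outputs
\[
Q_{k,m}(y)=\frac Bm\sum_{i=1}^mq(Z_i)\,v_i .
\]
Each side computes one fast Hadamard transform and uses a table of $O(k)$
numbers. The only shared randomness beyond that of RATQ is the scalar $U$.

\begin{thm}[Performance of $Q_{k,m}$]\label{t:main}
The quantizer $Q_{k,m}$ uses $m\ceil{\log k}$ bits and is unbiased. For
$\norm y\le B$,
\[
\E\norm{Q_{k,m}(y)}^2\le\frac dm\Big(\norm y^2+\frac{cB^2}{(k-1)^2}\Big),
\qquad c=\frac{3\sqrt3\,\pi}2<9 .
\]
\end{thm}
\noindent We prove this in Section~\ref{s:proofmain}.

\subsection{The high-precision regime}
With $m=d$, Theorem~\ref{t:main} gives Theorem~\ref{t:MT}(i) for all $s$ at
once, using only $d\ceil{\log k}$ bits. Part (ii) follows from the next
corollary, because $d(1+\Delta_1)+\Delta_2>4d$.

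\begin{cor}
The quantizer $Q_{4,d}$ uses $2d$ bits, and
$\ep(Q_{4,d},T)\le\sqrt2DB/\sqrt T$.
\end{cor}
\begin{proof}
Since $c<9$, we have $\alpha_0(Q_{4,d})^2\le2B^2$. Apply Theorem~\ref{t:psgd}.
\end{proof}

\subsection{The low-precision regime}
Lowering $m$ gives Theorem~\ref{t:MT}(iii), with $2$ in place of $3+\Delta_2$.

\begin{cor}
For $r\ge2$, let $m=\min\{d,\floor{r/2}\}$. Then $Q_{4,m}$ uses at most $r$
bits, and
\[
\ep(Q_{4,m},T)\le\frac{\sqrt2DB}{\sqrt T}\sqrt{\frac d{\min\{d,\floor{r/2}\}}}.
\]
\end{cor}
\begin{proof}
Here $\alpha_0(Q_{4,m})^2\le2B^2d/m$. Apply Theorem~\ref{t:psgd}.
\end{proof}

\begin{rem}
This rate has the same order as the lower bound in~\cite[Theorem 3.1]{MT19}.
\end{rem}

\subsection{RATQ revisited}
In our normalization, RATQ with parameters $s$ and $k$ works as follows. It
divides $Z_1,\dots,Z_d$ into consecutive blocks of length $s$, the last possibly
shorter. Its dynamic ranges are $[-M_j,M_j]$, where
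\[
M_j^2=3e^{*j}+2\ln s,\qquad 0\le j<2^{\Delta_2}.
\]
For each block it sends the least $J$ such that $[-M_J,M_J]$ contains every
entry of the block. Such a $J$ exists because $Z_i^2\le d$ and
$2^{\Delta_2}-1\ge\ln^*(d/3)$. It places $k$ equally spaced points from $-M_J$
to $M_J$ and rounds each entry $Z_i$ at random, without bias, to one of its two
neighboring points. Call the result $\hat Z_i$. The decoder outputs
$\frac Bd\sum_i\hat Z_iv_i$. The message fits in the number of bits stated in
Theorem~\ref{t:MT}(i).

\begin{thm}[Performance of RATQ]\label{t:ratq}
For all $s\ge1$ and $k\ge2$, RATQ is unbiased and
\[
\alpha_0(\mathrm{RATQ})^2\le B^2\Big(1+\frac{7+3\ln s}{(k-1)^2}\Big).
\]
Moreover, parts (ii) and (iii) of Theorem~\ref{t:MT} hold for the quantizers
used in~\cite{MT19}.
\end{thm}
\noindent We prove this in Section~\ref{s:proofratq}.

\section{Main proofs}\label{s:proofs}
By scaling we take $B=1$, and we fix $y$ with $\norm y\le1$. Recall that a
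random variable confined to an interval of length $L$ has variance at most
$L^2/4$, since it lies within $L/2$ of the midpoint.

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proofmain}
\paragraph{Step 1: Analysis of the scalar quantizer.}
\begin{lem}\label{l:scalar}
For every $z\in\R$,
\[
\E q(z)=z,\qquad
\E(q(z)-z)^2\le\frac{w(z)^2}4=\frac{3\pi\,e^{z^2/3}}{2(k-1)^2}.
\]
\end{lem}
\begin{proof}
Let $I=(0,z]$ if $z\ge0$, and $I=(z,0]$ otherwise. By~\eqref{e:q},
\[
q(z)=\mathrm{sign}(z)\sum_{j:\,\tau_j\in I}w(\tau_j).
\]
The threshold $\tau_j$ has density $(k-1)p=1/w$ on the interval where
$j-1<(k-1)F<j$. These intervals partition $\R$ up to their endpoints. Hence the
sum has mean $\int_Iw\cdot(1/w)=|z|$, and $\E q(z)=z$.

Now take two distinct values of $U$. Their thresholds alternate along the line,
and hence along $I$. On $I$ the function $w$ is positive, monotone, and at most
$w(z)$. So the two values of $q(z)$ differ by an alternating sum of a monotone
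sequence in $[0,w(z)]$, and such a sum has absolute value at most $w(z)$. Thus
$q(z)$ is confined to an interval of length $w(z)$, which gives the variance
bound.
\end{proof}

\paragraph{Step 2: A Gaussian integral.}
The next lemma is standard; it is also used in~\cite{Feng,LMW}.
\begin{lem}\label{l:gauss}
If $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$, then
$\E e^{\theta Z^2/2}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$.
\end{lem}
\begin{proof}
Let $G$ be a standard Gaussian independent of $Z$. Integrating in the two
possible orders gives
$\E e^{\theta Z^2/2}=\E e^{\sqrt\theta GZ}\le\E e^{\theta G^2/2}
=(1-\theta)^{-1/2}$.
\end{proof}
By~\eqref{e:rows},
$\E e^{\lambda Z_i}=\prod_j\cosh(\lambda y(j))\le e^{\lambda^2/2}$, so the lemma
applies to every $Z_i$. With $\theta=2/3$ it gives $\E e^{Z_i^2/3}\le\sqrt3$.
Applying Lemma~\ref{l:scalar} conditionally on $\varepsilon$, we obtain
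\begin{equation}\label{e:coord}
\E[q(Z_i)\mid\varepsilon]=Z_i,\qquad
\E(q(Z_i)-Z_i)^2\le\frac c{(k-1)^2}.
\end{equation}

\paragraph{Step 3: Completing the proof.}
\begin{lem}\label{l:vector}
Let $S$ be a set of $m$ indices. Suppose that
$\E[\hat Z_i\mid\varepsilon]=Z_i$ and $\E(\hat Z_i-Z_i)^2\le\sigma^2$ for all
$i\in S$. Then $\hat y=\frac1m\sum_{i\in S}\hat Z_iv_i$ satisfies
\[
\E\hat y=y,\qquad \E\norm{\hat y}^2\le\frac dm\big(\norm y^2+\sigma^2\big).
\]
\end{lem}
\begin{proof}
Each $v_i$ has identity covariance. Hence
$\E[\hat Z_iv_i]=\E[\ip{v_i}yv_i]=y$, and
$\E\hat Z_i^2=\E Z_i^2+\E(\hat Z_i-Z_i)^2\le\norm y^2+\sigma^2$. By
orthogonality, $\norm{\hat y}^2=\frac d{m^2}\sum_{i\in S}\hat Z_i^2$.
\end{proof}
Theorem~\ref{t:main} follows from~\eqref{e:coord} and Lemma~\ref{l:vector} with
$\hat Z_i=q(Z_i)$ and $S=\{1,\dots,m\}$. \qed

\subsection{Proof of Theorem~\ref{t:ratq}}\label{s:proofratq}
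Given $\varepsilon$, the value $\hat Z_i$ has mean $Z_i$ and lies in an interval
of length $2M_J/(k-1)$. Hence $\E(\hat Z_i-Z_i)^2\le\E M_J^2/(k-1)^2$. By
Lemma~\ref{l:vector}, the first assertion follows once we show, for each block,
that $u=e^{*J}$ satisfies $3\,\E u\le7+\ln s$.

Pad the block with zeros to length $s$. Let $a=3+3\ln s$ and
$\theta=1-1/a\ge2/3$. We claim that
\[
u^{3\theta/2}\le s^{-\theta}\sum_{i\in\text{block}}e^{\theta Z_i^2/2}.
\]
If $J=0$, the left side is $1$ and the right side is at least
$s^{1-\theta}\ge1$. If $J\ge1$, some entry has
$Z_i^2>M_{J-1}^2=3\ln u+2\ln s$, and its term alone suffices.

Jensen's inequality and Lemma~\ref{l:gauss} now give
$(\E u)^{3\theta/2}\le s^{1/a}\sqrt a$. Raise this to the power $2/\theta$ and
use $s^2a\le3s^3\le e^{a-1}$ to get
\[
(\E u)^3\le a\,(s^2a)^{1/(a-1)}\le ea\le3\cdot3\cdot(1+\ln s).
\]
By the AM--GM inequality, $3\,\E u\le3+3+(1+\ln s)$, as required.

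For part (ii), the parameters of~\cite{MT19} are $s=\Delta_2$ and
$k=2^{\Delta_1}-1$. They give at most $d(1+\Delta_1)+\Delta_2$ bits and
$(k-1)^2\ge9+3\ln s$, so $\alpha_0^2\le2$. For part (iii), the parameters are
$s=1$ and $k=7$, and only the coordinates in an independent shared random set
$S$ of size $m=\min\{d,\floor{r/(3+\Delta_2)}\}$ are sent. Each costs
$3+\Delta_2$ bits. The output is the vector $\hat y$ of Lemma~\ref{l:vector},
and conditioning on $S$ shows that it is unbiased with $\alpha_0^2\le2d/m$. In
both cases Theorem~\ref{t:psgd} gives the stated rate. \qed

\section{Other applications}\label{s:appl}
\subsection{Distributed mean estimation}
Suppose that $n$ clients each hold a vector in the unit ball and apply $Q_{4,d}$
with independent randomness. By Theorem~\ref{t:main}, each decoded vector is
unbiased and has mean square error at most $c/9<1$. Their average therefore
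estimates the sample mean with mean square error below $1/n$, using $2nd$ bits
in total. This recovers the guarantee of~\cite[Theorem 6.4]{MT19} with less
communication.

\subsection{Gaussian rate-distortion}
Let $X\in\R^d$ have possibly dependent coordinates satisfying
$\E e^{\lambda X(i)}\le e^{\lambda^2v/2}$ for all real $\lambda$, and let
$0<\delta\le v$. Reconstruct $X(i)$ as $\sqrt v\,q(X(i)/\sqrt v)$, using $k=2^R$
levels, where
\[
R=\big\lceil\log\big(1+3\sqrt{v/\delta}\big)\big\rceil
\le\frac12\log\frac v\delta+3 .
\]
By Lemmas~\ref{l:scalar} and~\ref{l:gauss}, the mean square error per coordinate
is at most $cv/(k-1)^2\le\delta$. The excess over the Gaussian rate-distortion
function is thus at most three bits, in place of the iterated logarithm
in~\cite[Theorem 6.5]{MT19}.

\appendix
\section{Analysis of PSGD: Proof of Theorem~\ref{t:psgd}}\label{a:psgd}
Fix $x\in\X$ and write $G_t=Q(\hat g(x_t))$. Projection onto $\X$ does not
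increase the distance to $x$, so
\[
2\eta\ip{G_t}{x_t-x}\le\norm{x_t-x}^2-\norm{x_{t+1}-x}^2+\eta^2\norm{G_t}^2 .
\]
Since $\E[G_t\mid x_t]\in\partial f(x_t)$, the left side has mean at least
$2\eta(\E f(x_t)-f(x))$. Summing over $t\le T$ and using convexity, we get
\[
\E f(\bar x)-f(x)\le\frac{D^2}{2\eta T}+\frac{\eta\,\alpha_0(Q)^2}2
=\frac{D\alpha_0(Q)}{\sqrt T}.
\]
Taking the supremum over $x$ completes the proof. \qed

\section{A direct route to the two convergence rates}\label{a:sine}
Parts (ii) and (iii) of Theorem~\ref{t:MT} can be proved without the shared
variable $U$ and without Lemma~\ref{l:gauss}. The tool is the Riesz product with
imaginary coefficients, which Salem and Zygmund~\cite{SZ} used to construct
bounded functions with prescribed Fourier coefficients; see~\cite{Blei} for the
version with random signs. We have not seen it applied to quantization.

\begin{thm}
For $1\le r\le d$, there is an unbiased $r$-bit quantizer $Q$ whose output
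always satisfies $\norm{Q(y)}^2=eB^2d/r$.
\end{thm}
\begin{proof}
Take $B=1$ and write $\iota=\sqrt{-1}$. For $\norm y\le1$ and $v\in\{-1,1\}^d$,
let
\[
\phi(v)=\operatorname{Im}\prod_{j=1}^d\big(1+\iota\,v(j)y(j)\big).
\]
The product has modulus $\rho=\prod_j(1+y(j)^2)^{1/2}\le\sqrt e$. So the encoder
can send random signs $b_1,\dots,b_r$ with
$\E[b_i\mid\varepsilon]=\phi(v_i)/\sqrt e$. The decoder outputs
$Q(y)=\frac{\sqrt e}r\sum_{i\le r}b_iv_i$, whose squared norm is $ed/r$ by
orthogonality. For uniform $v$, the factors of the product are independent with
mean $1$, while $v(j)$ times the $j$th factor has mean $\iota y(j)$. Hence
$\E[\phi(v)v]=y$, and $\E Q(y)=y$ by~\eqref{e:rows}.
\end{proof}

Since $\phi(v)=\rho\sin\big(\sum_jv(j)\arctan y(j)\big)$, one Hadamard transform
computes all the $\phi(v_i)$. The average of two independent $d$-bit copies uses
$2d$ bits and has $\alpha_0^2\le B^2(e+1)/2<2B^2$. With Theorem~\ref{t:psgd},
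this gives part (ii), and also part (iii) when $r\ge2d$. When $r<2d$, one copy
with $\min\{d,r\}$ bits has $\alpha_0^2\le2eB^2d/r$. This gives part (iii)
because $e<3+\Delta_2$.

\end{document}
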